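# On the convergence of constrained ensemble Kalman inversion with three shuffled particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time, Tikhonov regularised ensemble Kalman inversion (EKI) under inequality constraints, with unperturbed data and a $C^2$ forward map. We first show that clipping the particles to a box can lead to a non-optimal limit for every ensemble size, even when the forward map is the identity. We then add one operation: before each Kalman step, the values of each coordinate are randomly permuted among the particles. With this change three particles suffice in every dimension, and the model is evaluated only at feasible points. On a box, under an explicit bound on the step size, all particles converge almost surely to a single Karush–Kuhn–Tucker (KKT) point of the full problem, provided that the forward map is analytic, or the potential is strictly convex, or the prior mean is generic. At nondegenerate minimisers we obtain explicit rates. For compact convex feasible sets with a Slater point we translate the ensemble instead of clipping it. Started from a sufficiently narrow interior ensemble, this variant almost surely accumulates only at KKT points. The convergence results allow subsampling of the data.

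## 1 Introduction

Ensemble Kalman inversion [12, 19] is popular for calibrating simulators because it needs no derivatives and few model runs per iteration. The parameters usually have to respect constraints, outside of which the simulator may not be defined. One would therefore like a version of EKI that uses a number $J$ of particles far below the dimension $d$, keeps every particle feasible, and solves the constrained problem in the whole parameter space.

Hanu and Weissmann [10] impose convex constraints through a log-barrier acting on the ensemble mean. Their theorem concerns continuous time, a strongly convex potential and $J>d$. Only the mean is guaranteed to be feasible, and the limit minimises the barrier problem for a fixed penalty. For $J\le d$ the search is confined to the affine hull of the initial ensemble. The barrier replaces the simpler projected EKI of [5], whose continuous-time limit is discontinuous and need not descend.

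We return to the projected scheme. Its loss of descent turns out to be summable. It fails instead because clipping can make different coordinates perfectly correlated. Permuting each coordinate among the particles removes this obstruction, and it also removes the restriction to a subspace.

### 1.1 Literature overview

Albers et al. [2] impose constraints through a quadratic program for each particle, and [11] derives continuous limits for equality constraints. Carrillo, Totzeck and Vaes [4] use penalties and allow infeasible particles. Chada, Schillings and Weissmann [5] introduced the projected EKI. Following Bertsekas [3], they give an ascent step for a prescribed preconditioner and warn that plain projection need not converge. They prove convergence for a smoothed linear system with additive inflation, which involves the gradient of the potential. Weissmann [23] treats convex non-smooth regularisers by a subgradient at the mean, for linear models and $J>d$.

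Without constraints, the subspace property can be broken by localisation [21], dropout [14, 7] or added noise [13]. Geometric rates are proved in [7, 13] for linear models, and in [14] under a Polyak–Łojasiewicz condition. These rates are faster than ours. We are not aware of an earlier derivative-free EKI with feasible particles that is proved to reach KKT points of the full problem when $J\le d$.

Several of our tools come from elsewhere. Coordinate-wise permutations are used in Latin hypercube sampling [16] and resemble gene pool recombination [17]. That independent coordinate perturbations estimate a gradient is the principle of simultaneous perturbation [20], and projection onto a tightened feasible set is used in that context in [18]. In those methods the step and perturbation sizes are prescribed. Here the ensemble generates them and clipping shrinks them, and controlling this is the main work. We also use the Łojasiewicz length argument [15, 1], the Moreau envelope argument of [8], and the classical Skorokhod bound for reflected walks.

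### 1.2 Preliminaries

Given data $y\in\mathbb R^K$ and a forward map $G$, consider the potential
$$\Phi(u)=\tfrac12\|G(u)-y\|_\Gamma^2+\tfrac\lambda2\|u-u_{\rm pr}\|_{C_0}^2,\qquad u\in\mathbb R^d .$$
Here $\lambda>0$, the matrices $\Gamma$ and $C_0$ are symmetric positive definite, and $\|x\|_\Sigma^2=\langle x,\Sigma^{-1}x\rangle$. We write $|\cdot|$ for the Euclidean and operator norms, and $\mathbf 1$ for a vector of ones.

To include subsampling [9], let $\Gamma$ be block diagonal with $N\ge1$ blocks, split $G$ and $y$ accordingly, and put
$$R^\omega(u)=\Big(\sqrt N\,\Gamma_\omega^{-1/2}(G_\omega(u)-y_\omega),\ \sqrt\lambda\,C_0^{-1/2}(u-u_{\rm pr})\Big),\qquad \omega=1,\dots,N.$$
The choice $N=1$ uses all the data. For uniformly distributed $\omega$,
$$\mathbb E\,\tfrac12|R^\omega|^2=\Phi,\qquad \mathbb E\,(DR^\omega)^\top DR^\omega=DG^\top\Gamma^{-1}DG+\lambda C_0^{-1}=:H .$$

Constants $C$ are deterministic. The symbols $\lesssim,\gtrsim,\asymp$ allow positive, almost surely finite random constants that do not depend on the time indices.

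### 1.3 Inverse problem under constraints

We minimise $\Phi$ over $\Omega=\{u: f_k(u)\le0\text{ for all }k\}$.

**Assumption 1.1.** The finitely many functions $f_k$ are convex and $C^1$, and they are all negative at some common point. The set $\Omega$ is compact, and $G$ is $C^2$ in a neighbourhood of $\Omega$.

Under this assumption, $u\in\Omega$ is a KKT point if and only if
$$\chi(u):=\max_{v\in\Omega}\langle\nabla\Phi(u),u-v\rangle=0 .$$
Our main example is a box $\Omega=\prod_{i=1}^d[a_i,b_i]$.

### 1.4 Our contribution

- For all $d,J\ge2$, the projected EKI converges to a non-optimal vertex of a strongly convex linear problem from an open set of initial ensembles. This set is the same for all small step sizes (Theorem 2.1).
- With shuffling, $J\ge3$ and the step size bound (2.2), the projected EKI converges almost surely to a KKT point in any dimension. This holds for analytic $G$, for strictly convex $\Phi$, and for every $C^2$ map $G$ with almost every prior mean (Theorem 4.3). Neither a barrier nor inflation is needed.
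- At a nondegenerate minimiser we determine the rate of collapse in each coordinate and bound the error (Theorem 4.4).
- Under Assumption 1.1, a translated variant started from a narrow interior ensemble accumulates only at KKT points, for every step size (Theorem 4.5).

The convergence results hold for every $N$. They thus combine constraints with subsampling, a direction proposed in [10].

Section 2 introduces the schemes. Section 3 studies the ensemble spread, and Section 4 proves convergence. Section 5 applies the results to the examples of [10], and Section 6 concludes.

## 2 Ensemble Kalman inversion

Fix a step size $h>0$ and an inflation level $\rho\in[0,1)$. For an ensemble $(u^{(j)})_{j=1}^J$ and a residual $R=R^\omega$, the Kalman step is
$$\tilde u^{(j)}=u^{(j)}-\widehat C^{u,R}\big(\widehat C^{R,R}+h^{-1}I\big)^{-1}\big((1-\rho)R(u^{(j)})+\rho\bar R\big).\tag{2.1}$$
The empirical mean $\bar R$ and the empirical covariances are normalised by $1/J$. For $\rho=0$ this is Tikhonov regularised EKI [6]. For $\rho>0$ it includes the mean-preserving inflation of [22, 10].

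### 2.1 Ensemble Kalman inversion under box constraints

The projected EKI applies (2.1) and then clips the $i$-th coordinate of every particle to $[a_i,b_i]$.

**Theorem 2.1 (failure of clipping).** Let $d,J\ge2$, $\Omega=[0,1]^d$, $G(u)=u$, $\Gamma=C_0=I$, $\lambda=N=1$, $u_{\rm pr}=0$ and $y=(2,\dots,2,-2d)$. The only KKT point is $(1,\dots,1,0)$.

There is a relatively open set $\mathcal U\subset\Omega^J$ from which all particles of the projected EKI converge to $0$, for all $h\le d^{-2}$ and $\rho\in[0,1)$. It contains every ensemble $(t_j\mathbf 1)_{j=1}^J$ for which the numbers $t_j\in[0,1]$ have a unique maximum.

The proof is in Appendix A.1. For $J>d$, almost every ensemble in $\mathcal U$ has full rank, so the subspace property is not the cause. The failure has positive probability whenever the initial ensemble has a positive density. For strongly correlated draws $u^{(j)}=(1-\delta)t_j\mathbf 1+\delta v_j$, with independent uniform $t_j\in[0,1]$ and $v_j\in\Omega$, its probability tends to one as $\delta\to0$.

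### 2.2 Shuffled EKI under convex inequality constraints

At step $n\ge1$, let $x_{n,i}\in\mathbb R^J$ collect the $i$-th coordinates of the particles. Denote its mean by $m_{n,i}$ and its standard deviation, normalised by $1/J$, by $\sigma_{n,i}$. Put
$$\sigma_n^2=\sum_i\sigma_{n,i}^2,\qquad D_n=\operatorname{diag}(\sigma_{n,i}^2),\qquad g_n=\nabla\Phi(m_n).$$
Step $n$ of the **shuffled EKI** has three parts.

1. Replace each $x_{n,i}$ by $P_{n,i}x_{n,i}$, with independent uniformly distributed permutation matrices $P_{n,i}$.
2. Draw $\omega_n$ independently and uniformly, and apply (2.1) with $R=R^{\omega_n}$. Denote the resulting mean by $\tilde m_n$.
3. Restore feasibility by one of the following rules, the same at every step.

   **(P)** If $\Omega$ is a box, clip every coordinate.

   **(T)** Translate the whole ensemble so that its mean becomes the $\|\cdot\|_{D_n}$-projection of $\tilde m_n$ onto
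   $$\Omega_n=\{u:f_k(u)\le-L\sqrt J\sigma_n\text{ for all }k\},$$
   where $L$ is a fixed bound for all $|\nabla f_k|$ on $\Omega$.

Shuffling preserves $m_n$ and $D_n$ and needs no model evaluation. Rule (T) retains from [10] the idea of a correction common to all particles.

**Assumption 2.2.** We have $J\ge3$, and the initial ensemble is deterministic with $\sigma_{1,i}>0$ for all $i$. For (T) we assume $m_1\in\Omega_1$. For (P) the initial particles lie in $\Omega$, and
$$hJ\max_{\omega}\max_{u\in\Omega}|R^\omega(u)|^2<4.\tag{2.2}$$

Assumptions 1.1 and 2.2 are in force throughout Sections 3 and 4.

## 3 Ensemble collapse and well-posedness

For the analysis we undo the permutations after each step, so that the entries of $x_{n,i}$ keep their labels. This does not change the law of the shuffled ensembles. We write $\mathbb E_n$ for expectation conditional on all draws before step $n$, and we drop the index $n$ within a single step.

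Every $x\in\mathbb R^J$ with mean $m$ and standard deviation $\sigma$ satisfies
$$\sigma/\sqrt J\le m-\min x\le\sqrt J\sigma,\tag{3.1}$$
and the same bounds hold for $\max x-m$. The lower bound follows from $\sigma^2\le J^{-1}\sum_j(x_j-\min x)^2\le J(m-\min x)^2$.

Define the unit vectors $\xi_i=(x_i-m_i\mathbf 1)/(\sqrt J\sigma_i)$ and $\theta_i=P_i\xi_i$. For the shuffled ensemble, let $E$ and $Y$ be the matrices with columns $J^{-1/2}(u^{(j)}-m)$ and $J^{-1/2}(R(u^{(j)})-\bar R)$. The rows of $E$ are $\sigma_i\theta_i^\top$. Set
$$w=h(I+hY^\top Y)^{-1}Y^\top\bar R,\qquad A=(1-\rho)h(I+hY^\top Y)^{-1}Y^\top Y .$$
Then $A$ is symmetric, $0\preceq A\prec I$ and $A\mathbf 1=0$. The step (2.1) reads
$$\tilde x_i=x_i-\sigma_i\big(\langle\theta_i,w\rangle\mathbf 1+\sqrt J\,P_i^\top A\theta_i\big).\tag{3.2}$$
In particular $\tilde m=m-Ew$ and $\tilde\sigma_i=\sigma_i|(I-A)\theta_i|$.

For (P), we measure the absolute and the relative effect of clipping by
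$$c_{n,i}=\|x_{n+1,i}-\tilde x_{n,i}\|_1,\qquad \ell_{n,i}=\log(\tilde\sigma_{n,i}/\sigma_{n+1,i}).$$
For (T), both quantities are set to zero.

**Lemma 3.1 (feasibility and upper bound).** For every choice of permutations and data blocks:

1. The box $\prod_i[\min x_{n,i},\max x_{n,i}]$ is contained in $\Omega$, and $0<\sigma_{n+1,i}\le\tilde\sigma_{n,i}\le\sigma_{n,i}$.
2. We have $J^{-3/2}c_{n,i}\le\tilde\sigma_{n,i}-\sigma_{n+1,i}\le c_{n,i}$. Hence $\sum_{k\ge n}c_{k,i}\le J^{3/2}\sigma_{n,i}$.
3. We have $\sigma_n^2\le C/n$.

**Proof.** We argue by induction on $n$. Since $0\preceq A\prec I$, we have $0<\tilde\sigma_i\le\sigma_i$.

For (T), it follows that $\Omega_n\subset\Omega_{n+1}$, so $m_n\in\Omega_n$ for all $n$. By the choice of $L$, the ball of radius $\sqrt J\sigma_n$ about $m_n$ lies in $\Omega$. By (3.1), this ball contains the box in part 1.

For (P), the inequality $hs/(1+hs^2)\le\sqrt h/2$ and (2.2) give $|w|<J^{-1/2}$. By (3.1), $\tilde m_i\in(a_i,b_i)$. The nonconstant vector $\tilde x_i$ has entries strictly on both sides of $\tilde m_i$, and so does its clipped version $x^+$. Thus $x^+$ has standard deviation $\sigma^+>0$.

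Let $m^+$ be the mean of $x^+$ and $z=\tilde x_i-x^+$. If $z_j>0$ then $x_j^+=\max x^+$, and if $z_j<0$ then $x_j^+=\min x^+$. By Cauchy–Schwarz and (3.1),
$$\tilde\sigma_i\sigma^+\ge(\sigma^+)^2+\frac1J\sum_jz_j(x_j^+-m^+)\ge(\sigma^+)^2+J^{-3/2}c_i\,\sigma^+ .$$
The triangle inequality gives $\tilde\sigma_i\le\sigma^++c_i$. This proves parts 1 and 2.

The matrix $Y$ is uniformly bounded, and its Tikhonov block gives $Y^\top Y\succeq\lambda E^\top C_0^{-1}E$. Hence $A\succeq C^{-1}E^\top E$ and
$$\sigma_{n+1}^2\le\operatorname{tr}\big(E(I-A)E^\top\big)\le\sigma_n^2-C^{-1}\operatorname{tr}\big((EE^\top)^2\big)\le\sigma_n^2-\frac{\sigma_n^4}{CJ}.$$
Thus $\sigma_{n+1}^{-2}\ge\sigma_n^{-2}+1/(CJ)$, which proves part 3. $\square$

Since $|Y|\le C\sigma_n$, equation (3.2) gives $|\tilde x_{n,i}-x_{n,i}|\le C\sigma_{n,i}n^{-1/2}$. Clipping is nonexpansive, so for (P) we obtain
$$\sigma_{n+1,i}/\sigma_{n,i}\to1,\qquad |m_{n+1}-m_n|\le C/n.\tag{3.3}$$

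Clipping can make one $\sigma_{n,i}$ much smaller than the others. The usual estimate of the linearisation error by $\sigma_n^3$ is then too crude. The next lemma controls the error relative to each coordinate's own spread. Define
$$\mu_{n,i}=\frac{(1-\rho)hH_{ii}(m_n)}{J-1},\qquad\kappa_n=\sum_k\mu_{n,k}\sigma_{n,k}^2,\qquad\kappa_{n,i}=\kappa_n+(J-2)\mu_{n,i}\sigma_{n,i}^2 .$$
Note that $C^{-1}\le\mu_{n,i}\le C$.

**Lemma 3.2 (decoupling).** We have
$$\tilde x_{n,i}=x_{n,i}-\kappa_{n,i}(x_{n,i}-m_{n,i}\mathbf 1)-h\sigma_{n,i}^2(g_{n,i}+\varepsilon_{n,i})\mathbf 1+\sigma_{n,i}\zeta_{n,i},\tag{3.4}$$
$$\log\sigma_{n+1,i}=\log\sigma_{n,i}-\kappa_{n,i}-\ell_{n,i}+\eta_{n,i},\tag{3.5}$$
where
$$|\varepsilon_{n,i}|+|\zeta_{n,i}|\le Cn^{-1/2},\qquad|\eta_{n,i}|\le Cn^{-1},\qquad|\mathbb E_n\zeta_{n,i}|+|\mathbb E_n\eta_{n,i}|\le Cn^{-3/2}.$$

**Proof.** All $O$-constants in this proof are deterministic. Taylor's theorem gives $Y=DR(m)E+O(\sigma^2)$ and $\bar R=R(m)+O(\sigma^2)$. With $H^\omega=DR(m)^\top DR(m)$, it follows that
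$$w=hY^\top R(m)+O(\sigma^3),\qquad A=(1-\rho)h\sum_{k,l}H^\omega_{kl}\sigma_k\sigma_l\theta_k\theta_l^\top+O(\sigma^3).$$
Conditionally on the past, the $P_k$ and $\omega$ are independent, and
$$\mathbb E_n\theta_k=0,\qquad\mathbb E_n\theta_k\theta_k^\top=\frac{I-J^{-1}\mathbf 1\mathbf 1^\top}{J-1}.$$
Therefore $\mathbb E_n[P_i^\top\theta_k\theta_l^\top\theta_i]$ equals $0$ if $k\ne l$, equals $\xi_i$ if $k=l=i$, and equals $\xi_i/(J-1)$ if $k=l\neq i$. Summing these terms gives
$$\mathbb E_n[P_i^\top A\theta_i]=\kappa_i\xi_i+O(\sigma^3).\tag{3.6}$$
As $|A|$ is bounded away from one, $\log|(I-A)\theta_i|=-\langle\xi_i,P_i^\top A\theta_i\rangle+O(\sigma^4)$. Together with (3.6) and Lemma 3.1, this proves (3.5).

Next, let $\psi=\langle R(\cdot),R(m)\rangle$. Let $v^{(j)}\in\Omega$ be the particle $u^{(j)}$ with its $i$-th coordinate replaced by $m_i$. The mean value theorem in that coordinate gives
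$$\langle\theta_i,Y^\top R(m)\rangle=\frac1{\sqrt J}\sum_j\theta_{ij}\psi(u^{(j)})=\frac1{\sqrt J}\sum_j\theta_{ij}\psi(v^{(j)})+\sigma_i\big(\partial_i\psi(m)+O(\sigma)\big).$$
The points $v^{(j)}$ do not depend on $P_i$, so the last sum has conditional mean zero. Also $\mathbb E_n\partial_i\psi(m)=g_i$. Hence
$$\mathbb E_n\langle\theta_i,w\rangle=h\sigma_i(g_i+\varepsilon_i)+O(\sigma^3),\qquad\varepsilon_i=O(\sigma).$$
Define $\zeta_i$ by (3.4). Its bounds follow from this identity, (3.2), (3.6) and $\sigma^2\le C/n$. $\square$

Averaging (3.4) over the entries yields
$$\tilde m_n=m_n-hD_ng_n+e_n,\qquad|e_n|\le Cn^{-1},\quad|\mathbb E_ne_n|\le Cn^{-3/2}.\tag{3.7}$$
Let $\phi_n$ be an almost surely bounded sequence, with $\phi_n$ determined before step $n$, and let $0<p<1/2$. Then, almost surely,
$$\sum_n\eta_{n,i}\ \text{converges},\qquad\sum_{k\ge n}e_k=o(n^{-p}),\qquad\max_{t\le n}\Big|\sum_{k\le t}\phi_k\zeta_{k,i}\Big|=o(\log n).\tag{3.8}$$
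Indeed, each of the series $\sum\eta_{n,i}$, $\sum n^pe_n$ and $\sum\phi_n\zeta_{n,i}/\log(n+1)$ has absolutely summable conditional means and summable conditional variances. They converge by the martingale convergence theorem. Summation by parts and Kronecker's lemma then give (3.8).

We now show that a coordinate recovers its share of the spread while it is not clipped. This is where $J\ge3$ is used.

**Lemma 3.3 (lower bound).** Almost surely there is $\beta\in(0,\frac14]$ such that the following hold for every $i$.

1. If coordinate $i$ is not clipped in steps $k,\dots,n-1$, then
$$n\sigma_{n,i}^2\gtrsim\min\{1,\ (n/k)^\beta\,k\sigma_{k,i}^2\}.$$
2. We have
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k<n}(\sigma_{k,i}^2+\ell_{k,i})>0 .$$

**Proof.** We factor out the contraction that is common to all coordinates. Put
$$s_n=e^{-2\sum_{k<n}\kappa_k},\qquad S_n=1+\sum_{k<n}s_k,\qquad\gamma_n=\frac{s_n}{S_n},\qquad q_{n,i}=\frac{s_n}{\sigma_{n,i}^2}\,e^{-2\sum_{k\ge n}\eta_{k,i}}.$$
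By (3.5),
$$\log q_{n+1,i}-\log q_{n,i}=2(J-2)\mu_{n,i}\sigma_{n,i}^2+2\ell_{n,i}.\tag{3.9}$$
By (3.8), $q_{n,i}\sigma_{n,i}^2/s_n\to1$. Hence
$$q_{n+1,i}-q_{n,i}\ge q_{n,i}\big(e^{2(J-2)\mu_{n,i}\sigma_{n,i}^2}-1\big)\sim2(J-2)\mu_{n,i}s_n,\tag{3.10}$$
and the inequality is an equality at steps without clipping.

Summing gives $q_{n,i}\gtrsim S_n$, that is, $\sigma_{n,i}^2\lesssim\gamma_n$ for all $i$. Thus $\kappa_n\lesssim\gamma_n$. The identity
$$\gamma_{n+1}^{-1}=(\gamma_n^{-1}+1)e^{2\kappa_n}\tag{3.11}$$
now shows that $1\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\lesssim1$. Consequently $\gamma_n\asymp1/n$ and $n\sigma_{n,i}^2\asymp S_n/q_{n,i}$.

Choose $\beta\in(0,\frac14]$ with $\gamma_n\ge\beta/n$ for all $n$. Then $S_{n+1}/S_n=1+\gamma_n\ge(1+1/n)^\beta$, so $S_n/S_k\ge(n/k)^\beta$.

Under the hypothesis of part 1, equality in (3.10) gives $q_{n,i}-q_{k,i}\lesssim S_n$. Therefore
$$\frac1{n\sigma_{n,i}^2}\lesssim1+\frac{S_k}{S_n}\cdot\frac{q_{k,i}}{S_k}\lesssim1+\frac{(k/n)^\beta}{k\sigma_{k,i}^2}.$$
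Part 2 follows by summing (3.9), since $q_{n,i}\gtrsim S_n\ge n^\beta$. $\square$

**Remark 3.4.** Lemma 3.1 also holds without shuffling. For (P) with $N=1$ we have $w=hE^\top g_n+O(\sigma_n^2)$, and so
$$\Phi(m_{n+1})\le\Phi(m_n)-h|E^\top g_n|^2+C\Big(n^{-3/2}+\sum_ic_{n,i}\Big).$$
The projected EKI therefore descends up to summable errors. Unshuffled steps also preserve Assumption 2.2. One may run the usual method for any fixed number of steps and only then begin to shuffle.

## 4 Gradient flow structure and convergence analysis

We first consider rule (P). Write $\delta_i(u)=\min\{u_i-a_i,b_i-u_i\}$.

**Lemma 4.1 (gradient flow approximation).** Almost surely:

1. There is a sequence with $z_{n+1}=z_n-hD_ng_n$ and $|z_n-m_n|\lesssim n^{-p}$ for each $p<1/2$.
2. For $k\le n$,
$$\Big|m_{n,i}-m_{k,i}+h\sum_{t=k}^{n-1}\sigma_{t,i}^2(g_{t,i}+\varepsilon_{t,i})\Big|\lesssim\sigma_{k,i}\log n .$$
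3. We have $\delta_i(m_n)\lesssim n\sigma_{n,i}^2+n^{-\beta/2}$.

**Proof.** For part 1, take $z_n=m_n+\sum_{k\ge n}(m_{k+1}-m_k+hD_kg_k)$ and use (3.7), (3.8) and Lemma 3.1.

For part 2, average (3.4) over the entries and sum in time. Clipping contributes at most $C\sigma_{k,i}$ by Lemma 3.1. Since $\sigma_{t,i}$ decreases in $t$, summation by parts and (3.8) give $|\sum_{t=k}^{n-1}\sigma_{t,i}\zeta_{t,i}|\lesssim\sigma_{k,i}\log n$.

For part 3, put $r=n\sigma_{n,i}^2$. Let $k\le n$ be minimal such that coordinate $i$ is not clipped in steps $k,\dots,n-1$. If $k=1$, or if $r$ is at least the constant implicit in Lemma 3.3(1), then $r\gtrsim1$ and the claim is clear.

Otherwise that lemma gives $t\sigma_{t,i}^2\lesssim r(t/n)^\beta$ for $k\le t\le n$. Hence
$$\sum_{t=k}^n\sigma_{t,i}^2\lesssim r,\qquad\sigma_{k,i}^2\lesssim rn^{-\beta}.$$
An entry of $x_{k,i}$ lies on a bound, so $\delta_i(m_k)\le\sqrt J\sigma_{k,i}$. Part 2 now yields
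$$\delta_i(m_n)\lesssim r+\sqrt r\,n^{-\beta/2}\log n\lesssim r+n^{-\beta/2}.\qquad\square$$

Clipping could still destroy the spread of a coordinate at a wrong face. The next lemma shows that it can do so at a polynomial rate only when the true descent direction pushes against that face.

**Lemma 4.2 (relative clipping).** Almost surely, if $m_{n,i}\to a_i$, then uniformly in $k\le n$,
$$\sum_{t=k}^{n-1}\ell_{t,i}\lesssim\sum_{t=k}^{n-1}\sigma_{t,i}(g_{t,i}+\varepsilon_{t,i})_++o(\log n).$$
If $m_{n,i}\to b_i$, the same holds with the negative part.

**Proof.** Define
$$\pi_t=\sigma_{t,i}\,e^{-\sum_{s<t}(\eta_{s,i}+\kappa_{s,i}^2)},\qquad\tilde\pi_t=\pi_t\,e^{-\kappa_{t,i}-\kappa_{t,i}^2},\qquad\phi_t=\sigma_{t,i}/\tilde\pi_t .$$
By (3.5), $\pi_{t+1}=\tilde\pi_te^{-\ell_{t,i}}\le\tilde\pi_t$. The weight $\phi_t$ is determined before step $t$ and converges to a positive limit. Thus (3.8) applies to it.

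Suppose $m_{n,i}\to a_i$. For large $t$ nothing is clipped at $b_i$, and $\kappa_{t,i}\le1/2$, so that $1-\kappa_{t,i}\ge e^{-\kappa_{t,i}-\kappa_{t,i}^2}$. The finitely many earlier steps contribute $o(\log n)$, and we may assume that $k$ lies beyond them.

Fix an entry $j$. Let $X_t\ge0$ be its height above $a_i$, and let $c_t^{(j)}$ be the amount by which it is clipped at step $t$. Since $m_{t,i}\ge a_i$, equation (3.4) implies
$$X_{t+1}\ge(1-\kappa_{t,i})X_t-h\sigma_{t,i}^2(g_{t,i}+\varepsilon_{t,i})_++\sigma_{t,i}\zeta_{t,i}^{(j)}+c_t^{(j)}.$$
Dividing by $\tilde\pi_t$ and using $\pi_{t+1}\le\tilde\pi_t$, we obtain
$$\frac{X_{t+1}}{\pi_{t+1}}\ge\frac{X_t}{\pi_t}+\phi_t\Big(\frac{c_t^{(j)}}{\sigma_{t,i}}-h\sigma_{t,i}(g_{t,i}+\varepsilon_{t,i})_++\zeta_{t,i}^{(j)}\Big).$$

Sum from $k$ to the last step $t'<n$ at which this entry is clipped; if there is none, the entry contributes nothing. We have $X_{t'+1}=0$ and $X_k\ge0$. Using (3.8) and $\phi_t\asymp1$, and then summing over $j$, we find
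$$\sum_{t=k}^{n-1}\frac{c_{t,i}}{\sigma_{t,i}}\lesssim\sum_{t=k}^{n-1}\sigma_{t,i}(g_{t,i}+\varepsilon_{t,i})_++o(\log n).$$
Finally, $\ell_{t,i}\le c_{t,i}/\sigma_{t+1,i}\lesssim c_{t,i}/\sigma_{t,i}$ by Lemma 3.1 and (3.3). The case $m_{n,i}\to b_i$ is symmetric. $\square$

We will use twice the elementary fact
$$r_n\ge0,\quad\sum_n r_n/n<\infty,\quad|r_{n+1}-r_n|\lesssim1/n\qquad\Longrightarrow\qquad r_n\to0 .\tag{4.1}$$
To see it, note that $r_n\ge2\tau$ forces $r_t\ge\tau$ on an interval starting at $n$ with length proportional to $n$. Such an interval contributes a fixed amount to the series.

Define
$$\Psi(u)=\sum_i\delta_i(u)\,(\partial_i\Phi(u))^2,\qquad Z=\{u\in\Omega:\Psi(u)=0\}.$$
The set $Z$ consists of the critical points of $\Phi$ on the relatively open faces of the box.

**Theorem 4.3 (main convergence).** Let $\Omega$ be a box, and let Assumptions 1.1 and 2.2 hold for rule (P). Suppose that

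(a) $G$ is real analytic in a neighbourhood of $\Omega$, or

(b) $Z$ is countable.

Then all particles of the shuffled EKI remain in $\Omega$, and almost surely they converge to a common KKT point.

Condition (b) holds if $\Phi$ is strictly convex on $\Omega$. For any $C^2$ map $G$, it holds for Lebesgue-almost every $u_{\rm pr}$.

**Proof.** *Step 1: descent.* By Lemma 4.1(1) with $p=1/3$, for large $n$,
$$\Phi(z_{n+1})\le\Phi(z_n)-h\langle g_n,D_ng_n\rangle+O(n^{-4/3}).$$
Hence $\Phi(z_n)$ and $\Phi(m_n)$ converge to a common limit $\Phi_\infty$, and
$$\sum_n\langle g_n,D_ng_n\rangle<\infty.\tag{4.2}$$
Put
$$V_n=\Phi(z_n)-\Phi_\infty+n^{-\beta/2},\qquad B_n=n\langle g_n,D_ng_n\rangle+n^{-\beta/2}.$$
For large $n$ we have
$$V_n-V_{n+1}\gtrsim\frac{B_n}n,\qquad|z_{n+1}-z_n|\lesssim\frac{\sqrt{B_n}}n,\qquad\Psi(m_n)\lesssim B_n .\tag{4.3}$$
The first bound uses $\beta/2<1/3$, the second uses $|D_n|\le C/n$, and the third follows from Lemma 4.1(3). In particular, $V_n$ eventually decreases strictly to zero.

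*Step 2: the mean converges.* In case (b), (4.3) gives $\sum\Psi(m_n)/n<\infty$. As $\Psi$ is Lipschitz, (3.3) and (4.1) give $\Psi(m_n)\to0$. The accumulation points of a bounded sequence with vanishing increments form a connected set. This set lies in the countable set $Z$, so it is a single point.

In case (a) we use Łojasiewicz's inequality [15]. It states that if $F$ is real analytic near $s_0$, then $|F(s)-F(s_0)|^\vartheta\le C|\nabla F(s)|$ near $s_0$, for some $\vartheta\in[\frac12,1)$.

Apply it to the periodic function $F(s)=\Phi(u(s))$, where $u_i(s)=a_i+(b_i-a_i)\sin^2s_i$. Then
$$|\nabla F|^2=4\sum_i(u_i-a_i)(b_i-u_i)(\partial_i\Phi(u))^2\le C\Psi(u).$$
Cover the level set $\{F=\Phi_\infty\}$ in one period by finitely many of these neighbourhoods. This gives $\vartheta\in[\frac12,1)$ such that $|\Phi(m_n)-\Phi_\infty|^{2\vartheta}\lesssim\Psi(m_n)$ for large $n$.

Since $|\Phi(z_n)-\Phi(m_n)|\lesssim n^{-1/3}$ and $2\vartheta\ge1$, it follows that $V_n^{2\vartheta}\lesssim B_n$. By concavity and (4.3),
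$$V_n^{1-\vartheta}-V_{n+1}^{1-\vartheta}\ge(1-\vartheta)\frac{V_n-V_{n+1}}{V_n^\vartheta}\gtrsim\frac{\sqrt{B_n}}n\gtrsim|z_{n+1}-z_n| .$$
Thus $(z_n)$ has finite length.

In both cases $m_n\to u_*$ for some $u_*\in\Omega$. By Lemma 3.1, all particles have the same limit.

*Step 3: the limit is a KKT point.* Suppose $\partial_i\Phi(u_*)\ne0$. By (4.2), $\sum_n\sigma_{n,i}^2<\infty$. The terms decrease, so $n\sigma_{n,i}^2\to0$. Lemma 4.1(3) then gives $u_{*,i}\in\{a_i,b_i\}$.

Suppose that $u_{*,i}=a_i$ and $\partial_i\Phi(u_*)<0$. Then $(g_{t,i}+\varepsilon_{t,i})_+=0$ for large $t$, and Lemma 4.2 gives
$$\sum_{k<n}(\sigma_{k,i}^2+\ell_{k,i})=o(\log n).$$
This contradicts Lemma 3.3(2). The case $u_{*,i}=b_i$ with $\partial_i\Phi(u_*)>0$ is excluded in the same way. Hence $u_*$ is a KKT point.

*Step 4: condition (b).* A strictly convex function has at most one critical point on each face.

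For general $G$, let $\Phi_0$ be the potential with prior mean zero. On a relatively open face with free indices $I\ne\emptyset$, the critical points solve $\nabla_I\Phi_0(u)=\lambda(C_0^{-1}u_{\rm pr})_I$. The left side is a $C^1$ map between spaces of equal dimension, and the right side is a surjective linear function of $u_{\rm pr}$. By Sard's theorem, for almost every $u_{\rm pr}$ all solutions are isolated in that face. Hence $Z$ is countable. $\square$

To state the rates, let $F=\{i:a_i<u_{*,i}<b_i\}$. Call the KKT point $u_*$ *nondegenerate* if $F\neq\emptyset$, the block $\nabla^2\Phi(u_*)_{FF}$ is positive definite, and $\partial_i\Phi(u_*)\ne0$ for all $i\notin F$. Put
$$\Delta=\operatorname{diag}(H_{ii}(u_*))_{i\in F},\qquad\alpha_0=\frac{J-1}{2(1-\rho)(|F|+J-2)},$$
$$\alpha=\alpha_0\,\lambda_{\min}\big(\Delta^{-1/2}\nabla^2\Phi(u_*)_{FF}\Delta^{-1/2}\big).$$

**Theorem 4.4 (rates).** In the setting of Theorem 4.3, the following hold almost surely on the event that the limit $u_*$ is nondegenerate.

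1. For $i\in F$, we have $n\sigma_{n,i}^2\to\alpha_0/(hH_{ii}(u_*))$.
2. For $i\notin F$, both $\sigma_{n,i}$ and $|m_{n,i}-u_{*,i}|$ equal $n^{-1+o(1)}$.
3. Every particle satisfies
$$|u_n^{(j)}-u_*|\le n^{-\min\{\alpha,1/2\}+o(1)},\qquad\Phi(u_n^{(j)})-\Phi(u_*)\le n^{-\min\{2\alpha,1\}+o(1)} .$$

The proof is in Appendix A.2. By part 1, the ensemble learns the Jacobi preconditioner of the Gauss–Newton matrix on the free coordinates. For a given $u_*$, we have $\alpha\ge1/2$ once $\rho$ is close enough to one. Parts 1 and 3 then give the exact order $\max_j|u_n^{(j)}-u_*|=n^{-1/2+o(1)}$.

We finally turn to general convex constraints.

**Theorem 4.5 (convex constraints).** Let Assumptions 1.1 and 2.2 hold for rule (T), with any $h>0$. Then all particles of the shuffled EKI remain in $\Omega$, and almost surely each of their accumulation points is a KKT point. If $\Phi$ is strictly convex on $\Omega$, they converge almost surely to the constrained minimiser.

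**Proof.** Put $\Lambda_n=nD_n$. By Lemma 3.1, $\Lambda_n\preceq CI$. As nothing is clipped, Lemma 3.3(1) gives $\lambda_{\min}(\Lambda_n)\gtrsim1$. Hence the stopping times $T_M=\inf\{n:\lambda_{\min}(\Lambda_n)<1/M\}$ satisfy $\mathbb P(T_M=\infty)\to1$ as $M\to\infty$. Moreover $\sigma_{n+1,i}\ge(1-|A|)\sigma_{n,i}$, so
$$\Lambda_{n+1}^{-1}\preceq(1+C_1/n)\Lambda_n^{-1}$$
for a deterministic constant $C_1$.

For a small deterministic $\nu>0$, the problem
$$W_n=\min_{v\in\Omega_n}\Big\{\Phi(v)+\frac1{2\nu}\|v-m_n\|_{\Lambda_n}^2\Big\}$$
is strongly convex. Let $v_n$ be its minimiser and $r_n=\|v_n-m_n\|_{\Lambda_n}$. Since $m_n\in\Omega_n$, we have $W_n\le\Phi(m_n)$. Taylor's theorem then gives
$$\langle g_n,v_n-m_n\rangle\le-\Big(\frac1{2\nu}-C_2\Big)r_n^2,$$
with $C_2$ independent of $\nu$. Choose $\nu$ so small that $h/\nu-2hC_2\ge C_1+1$. On $\{T_M>n\}$, equation (3.7) yields
$$\mathbb E_n\|v_n-\tilde m_n\|_{\Lambda_n}^2\le r_n^2+\frac{2h}n\langle g_n,v_n-m_n\rangle+C_Mn^{-3/2}\le\Big(1-\frac{C_1+1}n\Big)r_n^2+C_Mn^{-3/2}.$$

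The projection in (T) does not increase the $\Lambda_n$-distance to $v_n\in\Omega_n$. Also $v_n\in\Omega_{n+1}$. Using $v_n$ as a competitor in $W_{n+1}$, we obtain, on $\{T_M>n\}$,
$$\mathbb E_nW_{n+1}\le W_n-\frac{r_n^2}{2\nu n}+C_M'n^{-3/2}.$$
Since $W_n\ge0$, it follows that $\mathbb E\sum_{n<T_M}r_n^2/n<\infty$. Letting $M\to\infty$ gives $\sum_nr_n^2/n<\infty$ almost surely.

The optimality of $v_n$ implies $\langle\nabla\Phi(v_n),v_n-v\rangle\lesssim r_n$ for all $v\in\Omega_n$. Every point of $\Omega$ is within $C\sigma_n$ of $\Omega_n$, as one sees by moving it towards a Slater point. Therefore $\chi(m_n)\lesssim r_n+n^{-1/2}$, and $\sum\chi(m_n)^2/n<\infty$.

Finally, $\|m_{n+1}-m_n\|_{\Lambda_n}\le\|\tilde m_n-m_n\|_{\Lambda_n}\lesssim1/n$, and $\chi^2$ is Lipschitz on $\Omega$. By (4.1), $\chi(m_n)\to0$. Together with Lemma 3.1, this proves the first claim. Under strict convexity the minimiser is the only KKT point, which gives the second. $\square$

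## 5 Examples

We check the hypotheses for the two test problems of [10]. We report no numerical experiments.

### 5.1 Pseudolinear example

Here $G$ is a linear map plus a multiple of the componentwise sine, and $\Omega$ is an ellipsoid. Assumption 1.1 holds for every $\lambda>0$ and every size of the nonlinearity. Theorem 4.5 therefore applies to three particles placed sufficiently close to an interior point, with positive spread in each coordinate. When $\Phi$ is strongly convex, their limit is the exact constrained minimiser.

### 5.2 Darcy flow

Here $G(u)$ consists of point values of the finite element solution of $-\nabla\cdot(e^u\nabla p)=f$ with Dirichlet boundary conditions, and $\Omega$ is a box. The stiffness matrix is positive definite and depends analytically on $u$. Hence $G$ is real analytic, and Theorem 4.3(a) applies on every mesh and for every $\lambda>0$.

The experiment in [10] has $d=1024$ and $J=10$, so the barrier method searches an affine space of dimension at most nine. Under Assumption 2.2, the shuffled scheme with the same ensemble size converges to a KKT point with respect to all $1024$ unknowns.

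## 6 Conclusion

Clipping alone does not make EKI a convergent constrained optimiser, however large the ensemble. With coordinate-wise shuffling and the hypotheses of Theorem 4.3, three particles converge to a KKT point of the full problem and remain feasible throughout. Translation extends feasibility and stationarity of accumulation points to compact convex feasible sets.

The results are asymptotic, and their constants depend on the dimension. For nonconvex potentials we do not claim that the limit is a minimiser. Shuffling also discards the learned correlations, and with them the full affine invariance of the Kalman step. It would be useful to know how rarely one may shuffle without losing convergence, and whether the results extend to perturbed observations.

## A Appendix

### A.1 Proof of Theorem 2.1

Up to a constant, $\Phi(u)=|u-y/2|^2$. Its unique KKT point is the clipped vector $(1,\dots,1,0)$. With $\widehat C$ the empirical covariance, (2.1) becomes
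$$\tilde u^{(j)}-u^{(j)}=-2h\widehat C(I+2h\widehat C)^{-1}\big((1-\rho)u^{(j)}+\rho m-y/2\big).\tag{A.1}$$

Suppose that $u^{(j)}=t_jv$, with $t_j\in[0,1]$, $v\in\Omega$ and $\langle v,y\rangle<0$. The projected step preserves this form and acts by
$$t_j\mapsto\Big(t_j-k\big((1-\rho)t_j+\rho\bar t+p\big)\Big)_+,\tag{A.2}$$
where
$$k=\frac{2h|v|^2\operatorname{Var}t}{1+2h|v|^2\operatorname{Var}t},\qquad p=-\frac{\langle v,y\rangle}{2|v|^2}>0.$$

*Step 1: a trap.* Suppose that $J-1$ particles are at $0$ and the last is at such a point $v$. By (A.2), the former stay at $0$. The number $t_J$ decreases at each step by at least $\min\{t_J,kp\}$, and $k$ is a strictly increasing function of $t_J$. Hence $t_J\to0$.

*Step 2: diagonal ensembles enter the trap.* Take $v=\mathbf 1$, so that $p=1/d$. Suppose that $t_J$ initially exceeds all other $t_j$ by at least $\delta>0$. The constants below depend on $d$, $J$ and $\delta$, but not on $h$ or $\rho$.

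We have $k\le hdt_J^2/2\le1/4$ and $hd\le1/2$. Thus each step multiplies $t_J$ by a factor of at least $1-hd\ge e^{-2hd}$. The order of the $t_j$ is preserved.

Let $n_*$ be the first time at which $t_j=0$ for all $j<J$. In each step $n\le n_*-2$, the second largest value stays positive and decreases by at least $k_n/d$. Hence $\sum_{n\le n_*-2}k_n\le d$.

In these steps the gap between the two largest values is multiplied by $1-(1-\rho)k_n\ge e^{-2k_n}$. It therefore stays at least $\delta e^{-2d}$, which gives $k_n\ge h/C$. Consequently $n_*h\le C$.

Put $n^*=n_*+\lceil1/h\rceil$. Up to time $n^*$ we have $t_J\ge1/C$. So for $n_*\le n<n^*$, every component of the increment (A.1) is at most $-c_1h$, for some $c_1>0$.

*Step 3: nearby ensembles enter the trap.* The increment (A.1) is $h$ times a function that is Lipschitz on $\Omega^J$, uniformly in $h$ and $\rho$. Clipping is nonexpansive. By Gronwall's inequality, a trajectory starting within $\epsilon$ of the diagonal one stays within $C\epsilon$ of it up to time $n^*$.

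Choose $\epsilon$ small, independently of $h$ and $\rho$. At time $n_*$, all coordinates of the first $J-1$ perturbed particles are then below $c_1/2$. In each of the next $\lceil1/h\rceil$ steps their Kalman increments are at most $-c_1h/2$. These particles are therefore exactly at $0$ at time $n^*$.

The last particle is within $C\epsilon$ of $t_J\mathbf 1$, and $\langle\mathbf 1,y\rangle=-2$. Its inner product with $y$ is thus negative, and Step 1 applies. Take $\mathcal U$ to be the union of these neighbourhoods. $\square$

### A.2 Proof of Theorem 4.4

*Part 1.* For $i\notin F$, Step 3 of the proof of Theorem 4.3 gave $\sigma_{n,i}^2=o(1/n)=o(\gamma_n)$.

A coordinate $i\in F$ is clipped only finitely often, and $\mu_{n,i}$ converges. Since $S_n\to\infty$, (3.10) gives $q_{n,i}\sim2(J-2)\mu_{n,i}S_n$. Hence
$$\mu_{n,i}\sigma_{n,i}^2\sim\frac{\gamma_n}{2(J-2)},\qquad2\kappa_n\sim\frac{|F|\gamma_n}{J-2}.$$
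By (3.11), $\gamma_{n+1}^{-1}-\gamma_n^{-1}\to(|F|+J-2)/(J-2)$. Therefore $n\mu_{n,i}\sigma_{n,i}^2\to1/(2(|F|+J-2))$, which is part 1. For $i\notin F$ we also obtain
$$n\kappa_{n,i}\to\frac{|F|}{2(|F|+J-2)}<\frac12 .\tag{A.3}$$

*Part 2, lower bound.* Fix $i\notin F$. By symmetry we may assume that $u_{*,i}=a_i$ and $\partial_i\Phi(u_*)>0$.

For a small $\tau\in(0,\sigma_{1,i}]$, let $k\le n$ be the last index with $k\sigma_{k,i}\ge\tau$. If $k=n$, then $\sigma_{n,i}\ge\tau/n$. Otherwise $\sigma_{k+1,i}\gtrsim\tau/k$ by (3.3), and $\sigma_{t,i}<\tau/t$ for $k<t\le n$. By Lemma 4.2, we can fix $\tau$ so small that
$$\sum_{t=k+1}^{n-1}\ell_{t,i}\le\tfrac12\log(n/k)+o(\log n).$$
With (3.5), (3.8) and (A.3), this gives $\log(\sigma_{k+1,i}/\sigma_{n,i})\le\log(n/k)+o(\log n)$. In both cases,
$$\sigma_{n,i}\ge n^{-1-o(1)}.\tag{A.4}$$

*Part 2, upper bound.* Now let $k=k(n)\le n$ be minimal such that coordinate $i$ is not clipped in steps $k,\dots,n-1$. Since $n\sigma_{n,i}^2\to0$, Lemma 3.3(1) forces $k(n)\to\infty$.

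For large $n$, an entry of $x_{k,i}$ equals $a_i$, and $g_{t,i}+\varepsilon_{t,i}\gtrsim1$ for $t\ge k$. Apply Lemma 4.1(2) on $[k,n]$ and on $[k,2n]$, and use $m_{2n,i}\ge a_i$. This yields
$$m_{n,i}-a_i\lesssim\sigma_{k,i}\log n,\qquad\sum_{t=k}^{2n-1}\sigma_{t,i}^2\lesssim\sigma_{k,i}\log n.\tag{A.5}$$
If $k\le n/2$, then Lemma 3.3(1), monotonicity and (A.5) give
$$(n/k)^\beta\,k\sigma_{k,i}^2\lesssim n\sigma_{n,i}^2\lesssim\sigma_{k,i}\log n .$$
By (A.4), $(n/k)^\beta\le n^{o(1)}$. So in every case $k=n^{1-o(1)}$.

Let $\varrho=\liminf\log(1/\sigma_{n,i})/\log n$, which lies in $[\frac12,1]$. By (A.5),
$$n\sigma_{2n,i}^2\lesssim\sigma_{k,i}\log n\le n^{-\varrho+o(1)}.$$
As $\sigma_{n,i}$ is monotone, this gives $\varrho\ge(1+\varrho)/2$, and so $\varrho=1$. Together with (A.4), (A.5) and (3.1), this proves part 2.

*Part 3.* Fix $p\in(0,1/2)$ and put $v_n=\Delta^{1/2}(z_n-u_*)_F$. By part 2 and Lemma 4.1(1),
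$$(g_n)_F=\big(\nabla^2\Phi(u_*)_{FF}+o(1)\big)(z_n-u_*)_F+O(n^{-p}).$$
By part 1, $nh(D_n)_{FF}\to\alpha_0\Delta^{-1}$. The recursion for $z_n$ therefore gives
$$|v_{n+1}|\le\Big(1-\frac{\alpha-o(1)}n\Big)|v_n|+O(n^{-1-p}).$$
For $0<p'<\min\{\alpha,p\}$ and large $n$, it follows that
$$(n+1)^{p'}|v_{n+1}|\le n^{p'}|v_n|+O(n^{-1-p+p'}).$$
Hence $|v_n|\lesssim n^{-p'}$. Since $p<1/2$ was arbitrary and $|u_n^{(j)}-m_n|\le Cn^{-1/2}$, the first bound of part 3 follows.

The second bound follows from the first, from part 2 and (3.1), and from
$$\Phi(u)-\Phi(u_*)\le C\sum_{i\notin F}|u_i-u_{*,i}|+C|u-u_*|^2,\qquad u\in\Omega .\qquad\square$$
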